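# Connection Requirements with Tight Min-Cut and LP Bounds, and the Hardness of All-but-One Multicast with Many Sinks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chan and Grant asked which network coding problems have capacity regions given by the min-cut bound or the linear programming (LP) bound. We determine the connection requirements for which this holds on every acyclic network, for independent messages and no secrecy constraints. Call a sink *selective* if it declines some session. The LP bound is always tight exactly when there is no selective sink, or there is one source and either the selective sinks want disjoint sets of sessions, or there are at most three of them and they decline disjoint sets. For the min-cut bound, "three" becomes "two". The delicate case is all-but-one multicast, where each sink declines only its own session. Its linear capacity region is polyhedral in every characteristic. We prove that with 1560 or more sinks its true capacity regions nevertheless encode the almost entropic cone on any number of variables. Every requirement outside the list therefore has a non-polyhedral capacity region on some network, except possibly the all-but-one requirements with 4 to 1559 selective sinks.

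## I. Introduction

A few network coding problems are completely understood. If every sink wants every session, the min-cut bound is the capacity region and linear codes achieve it [4], [5]. The same holds for one source with two sinks [6], [7], and for two-level multicast [5]. In general, however, capacity regions are as complicated as the cone $\bar\Gamma^*_N$ of almost entropic functions [3], which is not polyhedral for $N\ge4$ [8]. Chan and Grant [1] found this complexity with one source and two nested sessions. They closed by asking for a classification of the networks and connection requirements whose capacity regions are described by min-cut or LP bounds.

Several results bear on this question. Rasala Lehman and Lehman [9] classified broad families of requirements by the complexity of scalar linear coding. Kamath et al. [10] reduced the general zero-error problem to two unicast sessions. Fahim and Cadambe [11] treated the "Z" variant, in which one sink knows the other's message. For one source, bounds stronger than min-cut are known, and they are tight for combination networks with three sinks [12], [13].

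In this paper the requirement is fixed and the network varies. We find all requirements for which the min-cut bound is always tight, and all for which the LP bound is always tight. Reductions of the known type leave one family, all-but-one multicast. They cannot handle it, because they force interference to cancel. In all-but-one multicast, a generic linear code succeeds whenever any linear code does, so cancellation cannot be forced on a linear code.

The main construction overcomes this obstacle. It is a network that has only nonlinear solutions, each of which tolerates only a limited amount of interference on a certain link. After that allowance is used up, any further interference must cancel exactly. This yields a family of problems whose linear capacity has a max-flow min-cut description, while its true capacity is as complicated as $\bar\Gamma^*_N$. The construction needs 1560 sinks. For 4 to 1559 sinks we prove that the LP bound fails, but we do not decide polyhedrality.

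Section II fixes the model and Section III states the classification. Section IV treats requirements that contain a Z network. Section V studies all-but-one multicast with linear codes, with three sinks and with four sinks. Section VI gives the main construction.

## II. Background

A *connection requirement* $M=(\mathcal S,O,\mathcal D)$ gives each session $s$ in a finite set $\mathcal S$ an origin $O(s)$ and a nonempty set $\mathcal D(s)$ of sinks. A network for $M$ is a finite directed acyclic graph containing the origins and sinks as distinct nodes. No edge enters an origin or leaves a sink.

The messages $X_s$ are independent and uniform. A tuple $(\lambda,\omega)$ of rates and capacities is *achievable* if there are codes of length $\nu\to\infty$ with $2^{\nu\lambda_s+o(\nu)}$ messages in session $s$, at most $2^{\nu\omega_e+o(\nu)}$ symbols on edge $e$, and vanishing error probability. The *capacity region* is the cone of achievable tuples.

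We use entropy notation for arbitrary polymatroids. Thus "$W$ is a function of $V$" means $H(W|V)=0$. A *solution* for $(\lambda,\omega)$ is a polymatroid on the messages and edge variables in which:

- the messages are independent, with $H(X_s)=\lambda_s$;
- each edge variable has entropy at most $\omega_e$ and is a function of the inputs of its tail;
- each wanted message is a function of the inputs of its sink.

The *LP bound* is the polyhedral cone of tuples that have a solution. It lies inside the *min-cut bound*. The latter requires the capacity entering any node set to be at least the rate that originates outside the set and is wanted inside it.

We use three known facts.

**F1** [2, Corollary 2.1 and Theorem 3.1]. An achievable tuple has an almost entropic solution. For a single source, the converse holds.

**F2** [1, Theorem 3], [2, Section VII]. For every $N$ there are a single-source network $\mathcal G^\dagger$ and an integer linear map $\mathsf T^\dagger$ such that, for a polymatroid $h$ on $N$ points, $\mathsf T^\dagger(h)$ is achievable if and only if $h\in\bar\Gamma^*_N$. The total rate is positive unless $h=0$.

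**F3.** Almost entropic polymatroids form a closed convex cone, and remain almost entropic under restriction and conditioning. For any sets of variables $U,V$, they have almost entropic extensions of the following kinds.

- *Hashing* [14]: a function $W$ of $U$ with $H(W)=H(U|V)$ and $H(U|V,W)=0$.
- *Copying* [15], [17, Proposition 3.13]: variables $U'$ such that $(U',V)$ has the same entropy function as $(U,V)$, and $U'$ is independent of all old variables given $V$.
- *Ahlswede–Körner* [16], [17, Proposition 3.13]: a function $W$ of $U$ with $H(S|W)=H(S|V)$ for every $S\subseteq U$. In particular $H(W)=I(U;V)$.

Networks will be described in words. "A variable $W$ of size $c$ is computed from $V$" means that a node receiving $V$ has one outgoing edge, of capacity $c$, carrying $W$. Further edges of capacity $c$ forward $W$ wherever it is used. We write $\|Q\|$ for the total size of a list $Q$.

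A sink is *tight* if the total size of its inputs equals the rate it wants. In any solution, the inputs of a tight sink are independent, have entropy equal to their size, and are functions of the wanted messages. We also use the following rule, valid in every polymatroid:

$$H(W|U,T)=H(W|V,T)=I(U;V|T)=0\ \Longrightarrow\ H(W|T)=0. \tag{1}$$

## III. The Classification

A sink is *full* if it wants every session, and *selective* otherwise.

**Definition 1.** A requirement is *multicast* if it has no selective sink. A single-source requirement is *two-level* if each session is wanted by at most one selective sink. It is *all-but-one* if each session is declined by at most one sink.

Let $M_k$ be the all-but-one requirement with messages $X_1,\dots,X_k$ and sinks $t_1,\dots,t_k$, where $t_i$ wants the list $X_{-i}$ of all messages except $X_i$.

**Definition 2.** A requirement is *universal* if, for every $N$, it has a network and a real linear map $\mathsf T$ such that, for every polymatroid $h$ on $N$ points, $\mathsf T(h)$ is achievable if and only if $h\in\bar\Gamma^*_N$.

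By [8], a universal requirement has a network with a non-polyhedral capacity region. The LP bound is not tight on that network.

**Theorem 1.** *Let $M$ be a connection requirement.*

*(a) The min-cut bound is tight on every network for $M$ if and only if $M$ is multicast, two-level, or all-but-one with at most two selective sinks.*

*(b) The LP bound is tight on every network for $M$ if and only if $M$ is multicast, two-level, or all-but-one with at most three selective sinks. Linear codes then achieve capacity.*

*(c) Every requirement not listed in (b) is universal, except possibly the all-but-one requirements with 4 to 1559 selective sinks.*

The proof is completed in Section VII. Say that $M$ *contains a Z* if some sessions $s,s'$ satisfy either $|\mathcal D(s)\setminus\mathcal D(s')|\ge2$, or both $\mathcal D(s)\not\subseteq\mathcal D(s')$ and $O(s)\ne O(s')$.

**Lemma 1.** *A requirement that contains no Z is multicast, two-level or all-but-one.*

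*Proof.* Sessions with different origins have the same destinations. So if there are several origins, $M$ is multicast.

Suppose there is one origin. Any two destination sets satisfy $|E\setminus F|\le1$. If no two distinct sets have equal size, then there are at most two sets and they differ by one sink, so $M$ is two-level.

Otherwise two of the sets are $C\cup\{a\}$ and $C\cup\{b\}$. Put $U=C\cup\{a,b\}$. Comparison with these two sets shows that a set omitting $c\in C$ equals $U\setminus\{c\}$, and a set containing $e\notin U$ equals $C\cup\{e\}$. The only other candidates are $U$ and $C$.

The sets $U$ and $U\setminus\{c\}$ contain both $a$ and $b$, while $C$ and $C\cup\{e\}$ contain neither. These two kinds cannot both occur. Hence every set is $C$ plus at most one sink, or every set is $U$ minus at most one sink. ∎

Multicast and two-level requirements meet the min-cut bound with linear codes [5]. Sessions of a two-level requirement that no selective sink wants can be assigned to an extra, directly supplied sink.

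## IV. Z Networks

A *Z network* has messages $z$ and $b$, of rates $\lambda_z$ and $\lambda_b$, at different origins. Its first sink wants $z$. Its second sink is given $z$ and wants $b$. The next construction adapts the masking gadgets of [1], [10], [11]. We include a proof because we need a statement about solutions as well as codes.

**Proposition 1.** *For every $N$ there are a Z network and an integer linear map $\mathsf T^Z$ with the following properties for polymatroids $h$ on $N$ points. If $h\in\bar\Gamma_N^*$, then $\mathsf T^Z(h)$ is achievable. If $\mathsf T^Z(h)$ has an almost entropic solution, then $h\in\bar\Gamma^*_N$. Both rates are positive unless $h=0$.*

*Proof.* List the demands of $\mathcal G^\dagger$ as pairs $(s_i,t_i)$ of a session and a sink. The origin of $b$ emits one variable $b_s$ of size $\lambda_s$ for each session, and these feed the source of $\mathcal G^\dagger$. The origin of $z$ emits one variable $z_i$ of size $\lambda_{s_i}$ for each demand. The rates of $b$ and $z$ are the total sizes emitted.

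All further variables with index $i$ have size $\lambda_{s_i}$. Node $t_i$ emits $\hat b_i$. For $i=1,2,\dots$, compute

$$w_i \text{ from }(a_i,z_i),\qquad c_i\text{ from }(w_i,z_i),\qquad z_i'\text{ from }(w_i,\hat b_i).$$

Here $a_i$ is the latest earlier $c_j$ with $s_j=s_i$, or $b_{s_i}$ if there is none. The first sink receives all $z_i'$. The second receives $z$ and the last $c_i$ of each session.

A code for $\mathcal G^\dagger$ extends by $w_i=a_i+z_i$, $c_i=w_i-z_i$ and $z_i'=w_i-\hat b_i$. This proves the first claim.

Now take an almost entropic solution. Decodability makes the $b_s$ and $z_i$ independent, with full entropy. The first sink is tight, so $z_i'$ is a function of $z$. It is also a function of $(z_{\le i},b)$, and hence of $z_{\le i}$ by (1). Comparing entropies, $z'_{\le i}$ and $z_{\le i}$ determine each other. Thus $z_i$ is a function of $(w_i,z_{<i},\hat b_i)$. Since $\hat b_i$ is a function of $b$, we get $H(w_i|b,z_{<i})=\|w_i\|$. So $(w_i,z_{<i})$ is independent of $b$.

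The last $c_j$ of session $s_i$ is a function of $(b_{s_i},z)$. It has full entropy given $z$, because the second sink decodes. Together with $z$ it therefore determines $b_{s_i}$. It is also a function of $(w_i,z)$. By (1), $b_{s_i}$ is a function of $(w_i,z_{\le i})$, and hence of $(w_i,z_{<i},\hat b_i)$. The independence just proved gives $H(b_{s_i}|\hat b_i)=0$.

We have obtained an almost entropic solution for $\mathcal G^\dagger$. Now F1 and F2 give $h\in\bar\Gamma^*_N$. ∎

**Theorem 2.** *A requirement that contains a Z is universal.*

*Proof.* Give $s$ rate $\lambda_z$, give $s'$ rate $\lambda_b$, and give the other sessions rate zero. Use a member of $\mathcal D(s)\setminus\mathcal D(s')$ as the first sink of the Z network and a member of $\mathcal D(s')$ as the second. Supply unused sinks directly. If $O(s)\ne O(s')$, Proposition 1 applies at once.

Otherwise let the source emit $z$ and $b$, and give $z$ alone to another member of $\mathcal D(s)\setminus\mathcal D(s')$. In any solution, $z$ is then equivalent to $X_s$. The inputs of the second sink determine both messages. Hence $z$ and $b$ are independent with full entropy, and we again have a solution for the Z network. Conversely, a code for the Z network can be used with $z=X_s$ and $b=X_{s'}$. ∎

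## V. All-but-One Multicast

### A. Linear codes

Consider an all-but-one requirement with source $o$ and selective sinks $t_1,\dots,t_k$. Let $R$ be the total rate and $R_i$ the rate declined by $t_i$. Let $\mathbb F$ be the algebraic closure of $\mathbb F_p$, and put

$$\Lambda=\Big\{a\in\mathbb F^k:\sum_i a_i=0\Big\},\qquad \Lambda_i=\{a\in\Lambda:a_i=0\}.$$

A *subspace cut* assigns a subspace $U_v\subseteq\Lambda$ to each node, with $U_{t_i}\subseteq\Lambda_i$. Its inequality is

$$R\dim U_o\ \le\sum_{e=(u,v)}\omega_e\,\dim\frac{U_u+U_v}{U_v}. \tag{2}$$

Subspace labels are also used to bound linear codes for undirected networks in [18].

**Theorem 3.** *For an all-but-one requirement, the closed cone generated by zero-error linear codes in characteristic $p$ is defined by (2) and the min-cut bounds for individual sinks. It is polyhedral.*

*Proof.* The coefficients in (2) are bounded integers. The stated cone is therefore rational polyhedral, and it suffices to consider integer tuples.

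For a linear code, let $K_t\subseteq\mathbb F^R$ be the kernel of the map to sink $t$. The code succeeds after a change of basis at the source exactly when:

- $K_t=0$ for each full sink, and $\dim K_{t_i}\le R_i$;
- the sum of the $K_{t_i}$ is direct.

Indeed, these conditions let us enlarge the kernels to the coordinate subspaces of the declined sessions. The first condition holds for a generic code exactly when the individual min-cut bounds hold.

For the second, add an edge $e_0$ of capacity $R$ into $o$. Put $D_e=\Lambda_i$ if $e$ enters $t_i$, and $D_e=\Lambda$ otherwise. Let $\mathcal B$ be the space of maps

$$\bigoplus_e\mathbb F^{\omega_e}\otimes D_e\to\bigoplus_{e\ne e_0}\mathbb F^{\omega_e}\otimes\Lambda,\qquad
\xi\mapsto\Big((A_{ee}\otimes1)\xi_e-\sum_{f\to e}(A_{ef}\otimes1)\xi_f\Big)_e,$$

with arbitrary matrices $A$. Here $f\to e$ means that $f$ enters the tail of $e$. When every $A_{ee}$ is the identity, a kernel element is a family of source vectors in $K_{t_1},\dots,K_{t_k}$ with sum zero, propagated through the code. So a generic code meets the second condition exactly when $\mathcal B$ contains an injective map.

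Multiplying the tuple by $d$ replaces $\mathcal B$ by $\mathcal B\otimes\mathbb F^{d\times d}$. By the non-commutative rank theorem [19], [20], this space contains an injective map for some $d$ if and only if $\dim\mathcal BU\ge\dim U$ for every subspace $U$ of the domain.

The space $\mathcal B$ is invariant under right multiplication by $\prod_e\mathrm{End}(\mathbb F^{\omega_e})$. It is therefore enough to test $U=\bigoplus_e\mathbb F^{\omega_e}\otimes U_e$, with $U_e=0$ when $\omega_e=0$. Let $U_v$ be the sum of the $U_e$ entering $v$. The condition becomes

$$R\dim U_o\le\sum_{e=(u,v)}\omega_e\dim\big((U_u+U_e)/U_e\big).$$

This follows from (2), since $U_e\subseteq U_v$. Conversely, given a subspace cut, labelling each edge by the subspace at its head yields (2). Finally, the generic conditions can be met simultaneously, and the resulting coefficients lie in a finite field. ∎

### B. Three selective sinks

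**Theorem 4.** *For $k\le3$, the LP bound implies (2). For $k\le2$, the min-cut bound implies (2).*

*Proof.* Suppose $\dim U_o=1$. A nonzero vector in $\Lambda$ has at least two nonzero coordinates. So $\{v:U_o\not\subseteq U_v\}$ contains two selective sinks, which together want everything. Every edge entering this set has a positive coefficient in (2), and the min-cut bound applies.

The remaining nontrivial case is $k=3$ and $U_o=\Lambda$. Let $\mathcal L$ consist of $\Lambda_1,\Lambda_2,\Lambda_3$ and all one-dimensional labels. Take a solution and reveal its edges in topological order. For $\ell\in\mathcal L\cup\{0\}$, let $Y_\ell$ consist of the revealed variables entering nodes with $U_v\subseteq\ell$. Put

$$\Phi=2H(Y_0)+\sum_{\ell\in\mathcal L}H(Y_\ell|Y_0).$$

The variable $W$ on an edge $(u,v)$ is a function of $Y_\ell$ whenever $U_u\subseteq\ell$. If $U_v=\Lambda$, revealing $W$ leaves $\Phi$ unchanged. If $U_v=\ell\in\mathcal L$, it adds $H(W|Y_\ell)$. If $U_v=0$, it adds

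$$\sum_{\ell\in\mathcal L}H(W|Y_\ell)-(|\mathcal L|-2)H(W|Y_0)\le(\dim U_u)\,H(W|Y_0).$$

In each case the increase is at most that edge's term in (2). At the end, each message is a function of at least two of the $Y_{\Lambda_i}$. Shearer's inequality, valid for polymatroids, gives $\Phi\ge2H(Y_0)+2H(X_{\mathcal S}|Y_0)\ge2R$. ∎

The min-cut bound is not always tight for $M_3$. Let the source emit $W_0,\dots,W_3$ of size 1, and let $t_i$ receive $(W_0,W_i)$. The rates $(1,1,1)$ satisfy the min-cut bound. Label the node forwarding $W_0$ by $0$, each $t_i$ by $\Lambda_i$, and all other nodes by $\Lambda$. Then (2) reads $2R\le5$.

### C. Four selective sinks

Define a network for $M_4$ as follows. The source emits two variables of size 10. Variables $A,C$ are computed from the first and $B,D$ from the second, each of size 6. The sinks receive

$$Y_1=(B,C),\quad Y_2=(C,D),\quad Y_3=(D,A),\quad Y_4=(A,B).$$

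**Proposition 2.** *The rates $(5,3,4,3)$ are not achievable on this network.*

*Proof.* Take an almost entropic solution. Sinks $t_2$ and $t_4$ are tight. So $A,B$ are functions of $X_{-4}$, while $C,D$ are functions of $X_{-2}$, and each has entropy 6. The remaining constraints give

$$I(A;C)\ge2,\quad I(B;D)\ge2,\quad H(B,C|X_{-1})\le2,\quad H(A,D|X_{-3})=1-I(A;D).$$

Let $(X_4',C')$ be a copy of $(X_4,C)$ over $(X_1,X_2,X_3,A,B)$. Then let $(X_2',B')$ be a copy of $(X_2,B)$ over $(X_1,X_3,X_4,X_4',C',D)$. In each step the copied message is independent of the base, so its copy is independent of all earlier variables. Thus $X_1,\dots,X_4,X_2',X_4'$ are independent. Also, $(B',C',X_2',X_3,X_4')$ has the entropy function of $(B,C,X_2,X_3,X_4)$. Hence

$$\begin{aligned}
4&\le I(A;C')+I(D;B')\le I(A;D)+I(A,D;B',C')\\
&\le I(A;D)+H(A,D|X_1,X_2,X_4)+H(B',C'|X_2',X_3,X_4')\le3,
\end{aligned}$$

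a contradiction. ∎

**Proposition 3.** *The rates $(5,3,4,3)$ satisfy the LP bound.*

*Proof.* Let $f$ be the sum of the entropy functions of the six rows below, where $p,q,r$ are independent uniform bits.

| | $X_1$ | $X_2$ | $X_3$ | $X_4$ | $A$ | $B$ | $C$ | $D$ |
|---|---|---|---|---|---|---|---|---|
| 1 | $p$ | $q$ | $r$ | $0$ | $p+q$ | $q+r$ | $r$ | $p$ |
| 2 | $0$ | $p$ | $q$ | $r$ | $p$ | $p+q$ | $q+r$ | $r$ |
| 3 | $r$ | $0$ | $p$ | $q$ | $r$ | $p$ | $p+q$ | $q+r$ |
| 4 | $q$ | $r$ | $0$ | $p$ | $q+r$ | $r$ | $p$ | $p+q$ |
| 5 | $p$ | $0$ | $0$ | $0$ | $p$ | $p$ | $p$ | $p$ |
| 6 | $p$ | $0$ | $q$ | $0$ | $p+q$ | $q$ | $p+q$ | $q$ |

The messages are independent with the required rates, and $A,B,C,D$ have rank 6. Moreover $f(A,C)=f(B,D)=10$, $f(Y_i)=11$ and $f(Y_i,X_{-i})=12$. Obtain $H$ by adding 1 to $f$ on the eight sets $Y_i$ and $Y_i\cup\{X_i\}$. This resembles the relaxation that produces the Vámos matroid. All network constraints now hold, so it remains to check that $H$ is a polymatroid.

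The only elemental inequalities affected are $I(a;b|K)\ge0$ with $a,b\notin K$. Such a quantity decreases, by at most 1, only if $K$ or $K\cup\{a,b\}$ is a raised set. Suppose this set is $Y_i$ or $Y_i\cup\{X_i\}$.

- If $X_i\in\{a,b\}$, the other raised set with index $i$ occurs with a positive sign and compensates.
- If $\{a,b\}=Y_i$, then $K$ is $\emptyset$ or $\{X_i\}$. Row 5 contributes 1, except for $I(B;C|X_1)$, where row 6 does.
- Otherwise $K$ is the raised set and $a,b\notin Y_i\cup\{X_i\}$. Take the row among 1–4 in which $X_i=0$. There $K$ has rank 2, and each of $a,b$ completes it to the full rank 3. This row contributes 1. ∎

## VI. All-but-One Multicast with Many Sinks

The construction uses an index code that is short in characteristic 2, inside a structure that works in characteristic 3. Mixing characteristics goes back to [21]. The index code is of the kind Lubetzky and Stav [22] obtained from Frankl–Wilson set systems [23].

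Its broadcast $B$ is allowed to interfere with another variable $z$. The sinks force the interfering part of $B$ to behave linearly, and we show that this part cannot be all of $B$.

### A. The gadget

Let $J$ be the set of 3-subsets of $\{1,\dots,12\}$, and let $n=|J|=220$. Put

$$J_a=\{j\in J:a\in j\},\qquad \partial j=\{i\in J:|i\cap j|=1\}.$$

Then $|\partial j|=108$. For a parameter $\zeta\ge0$, the gadget has the following variables, where $i,j\in J$.

| Variable | Size | Computed from |
|---|---|---|
| $x_i$ and $u_{ji}$ | 1 | the messages |
| $z$ | $\zeta$ | the messages |
| $d_{ji}$ | 1 | $x_i,\ u_{ji}$ |
| $B$ | 12 | all $x_i$ |
| $y_j$ | 1 | $B,\ x_{\partial j}$ |
| $z'$ | $\zeta$ | $z,\ B$ |

All are functions of $\sigma=(z,x,u)$, which has size $L=\zeta+n+n^2$. Write $u_j=(u_{ji})_i$ and $d_j=(d_{ji})_i$. For $I\subseteq J$, let $m_I$ consist of $d_j$ for $j\in I$ and $u_j$ for $j\notin I$.

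There are 675 lists $Q_\alpha$, called *tests*:

- Type 1: $(z,m_I)$ for $I\in\{\emptyset,J,J_1,\dots,J_{11}\}$.
- Type 2: $(z,m_{\{j\}},x_{\partial j},y_j)$ for $j\in J$.
- Type 3: $(z,m_{\{j\}},x_{\partial j})$ for $j\in J$.
- Type 4: $(z',d_j)$ for $j\in J$, and the two lists $(z)$ and $(z')$.

There are also 441 lists called *checks*: the list $(z,x,d)$, and the lists $(z,u_j,d_j)$ and $(z,x_{\partial j},B)$ for $j\in J$.

Let $\mathcal P$ index the tests of types 1 and 2, and let $\mathcal U$ index the other 442. Test $\alpha$ has a message $X_\alpha$ of rate $R_\alpha=L-\|Q_\alpha\|$, which does not depend on $\zeta$. The rates in $\mathcal P$ sum to $13n+111n=124n$. One further message $X_0$ has rate $L-124n$. For a set $\mathcal A$ of tests, write

$$H_{\mathcal A}(W)=H\big(W\mid X_0,\ (X_\beta)_{\beta\notin\mathcal A}\big).$$

**Definition 3.** A *model* is an almost entropic polymatroid in which the messages are independent with these rates, the gadget variables obey the table, and:

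- **(M1)** $H(Q|X_{\mathcal U})=\|Q\|$ for every test and every check $Q$;
- **(M2)** $H_\alpha(Q_\alpha)=0$ and $H_\alpha(\sigma)=R_\alpha$ for every test $\alpha$.

Its *leak* is $H(z'|z)$.

We record some consequences. The check $(z,x,d)$ gives $H(\sigma|X_{\mathcal U})=L$. So the components of $\sigma$ are independent, and $H_{\mathcal A}(\sigma)=\sum_{\alpha\in\mathcal A}R_\alpha$ for $\mathcal A\subseteq\mathcal P$. The same check shows that $u_{ji}$ is a function of $(x_i,d_{ji})$.

Since $H(\sigma|Q_\alpha)=R_\alpha$, condition (M2) gives

$$I(\sigma;X_{-\alpha}|Q_\alpha)=0,\qquad H_\alpha(W)=H(W|Q_\alpha)\ \text{ for every function $W$ of }\sigma. \tag{3}$$

The messages are independent, so $H_{\mathcal A}(W)$ is nondecreasing and subadditive in $\mathcal A$ whenever $W$ is a function of them. In particular,

$$H_{\mathcal A}(W)\le H(W|V)\quad\text{if each test in $\mathcal A$ contains $W$ or contains $V$.} \tag{4}$$

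Indeed, the tests containing $W$ contribute zero, and the others form a set $\mathcal A'$ with $H_{\mathcal A'}(V)=0$.

**Lemma 2.** *A model exists for $\zeta=0$.*

*Proof.* Over $\mathbb F_3$, put $d_{ji}=u_{ji}-x_i$ and $y_j=x_j$. Each test is then a list of independent linear forms in $\sigma$. Its kernel $K_\alpha\subseteq\mathbb F_3^L$ has dimension $R_\alpha$.

We claim that the sum of the $K_\alpha$ with $\alpha\in\mathcal P$ is direct. These kernels split over the blocks $\sigma_i=(x_i,(u_{ji})_j)$. In block $i$, a type 1 test contributes the vector $(1,\mathbf 1_I)$. A type 2 test contributes $(1,\mathbf 1_{\{j\}})$ if $j\notin\partial i\cup\{i\}$, and nothing otherwise.

Consider a linear dependence, with coefficient $c$ for $J$ and $c_a$ for $J_a$, and put $c_{12}=0$. Then

$$c+\sum_{a\in j}c_a=0\qquad\text{for all }j\in\partial i\cup\{i\}.$$

Comparing members of $\partial i$ shows that $c_a$ takes one value $p$ on $i$ and one value $q$ outside $i$. Thus $c+p+2q=0=c+3p$, and $2(p-q)=0$. So $p=q=c_{12}=0$ and $c=0$. The singleton coefficients now vanish, and then so does the coefficient for $\emptyset$. This proves the claim.

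Let $K_0$ be a complement of this direct sum. Take independent messages uniform on $K_0^\nu$ and on each $K_\alpha^\nu$, and set $\sigma=X_0+\sum_\alpha X_\alpha$. Then $\sigma$ is uniform and independent of $X_{\mathcal U}$. Fix an injection $\phi:\mathbb F_3^\nu\to\mathbb F_2^{\lceil\nu\log_23\rceil}$ and put

$$B=(B_1,\dots,B_{12}),\qquad B_a=\sum_{i\in J_a}\phi(x_i).$$

In characteristic 2,

$$\sum_{a\in j}B_a=\phi(x_j)+\sum_{i\in\partial j}\phi(x_i),$$

so $y_j$ can be computed from $(B,x_{\partial j})$.

The indicator vectors of the triples outside $\partial j$ span $\mathbb F_2^{12}$. Those disjoint from $j$ span the nine coordinates outside $j$, and those meeting $j$ in two or three points supply the rest. Choose twelve that form a basis. Given all other $x_i$, the variable $B$ determines the corresponding twelve.

In units of $\nu\log3$, therefore, $12\le H(B|x_{\partial j})\le H(B)\le12+o(1)$. All conditions not involving $B$ hold exactly. Any limit point as $\nu\to\infty$ is a model. ∎

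**Lemma 3.** *For any two tests $\alpha,\beta$, a model has an almost entropic extension by a variable $W$ that is a function of $Q_\alpha$ and also of $Q_\beta$, with $H(W)=I(Q_\alpha;Q_\beta)$. Such extensions can be made successively.*

*Proof.* Apply the Ahlswede–Körner extension with $U$ the gadget variables and $V$ the messages other than $X_\alpha,X_\beta$. By (3),

$$H(W|Q_\alpha)=I(U;V)-I(Q_\alpha;V)=I(U;V|Q_\alpha)=0,$$

and likewise for $\beta$. Subadditivity and (3) give

$$H(Q_\alpha|W)=H_{\{\alpha,\beta\}}(Q_\alpha)\le H(Q_\alpha|Q_\beta).$$

Hence $H(W)\ge I(Q_\alpha;Q_\beta)$. The reverse inequality holds for any common function. Earlier extensions play no part in the argument. ∎

**Lemma 4.** *Every model, for every $\zeta$, has leak at most $12-21/220$.*

*Proof.* Let $\mathcal A$ consist of the tests of types 1–3.

*Step 1: $H_{\mathcal A}(\sigma)-H_{\mathcal P}(\sigma)\le55$.* Fix a block $\sigma_i$, and group these tests by the index set $I$ of their list $m_I$. The block is a function of $(x_i,m_I)$. So each group contributes at most 1 to $H_{\mathcal A}(\sigma_i)$, and the groups $\{j\}$ with $j\in\partial i$ contribute nothing. This gives $H_{\mathcal A}(\sigma_i)\le13+112=125$.

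Now let $i=\{a,b,c\}$ be one of the 165 triples that omit 12. Let $\mathcal A'$ consist of the groups $\emptyset,J,J_a,J_b,J_c$ and the groups $\{j\}$ with $j\notin\partial i$. Partition $J$ into 115 cells: the singletons outside $\partial i$, and the intersections of $\partial i$ with $J_a$, $J_b$ and $J_c$.

For a cell $C$, every test in $\mathcal A'$ contains either $u_{Ci}=(u_{ji})_{j\in C}$ or $d_{Ci}=(d_{ji})_{j\in C}$. By (4),

$$H_{\mathcal A'}(u_{Ci})\le H(u_{Ci}|d_{Ci})\le H(x_i)=1.$$

Adding $x_i$ gives $H_{\mathcal A'}(\sigma_i)\le116$. The eight remaining type 1 groups add at most 8. Hence $H_{\mathcal A}(\sigma_i)\le124$ for these 165 blocks.

Since $H_{\mathcal A}(z)=0$, summing over the blocks gives $H_{\mathcal A}(\sigma)\le125n-165$. As $H_{\mathcal P}(\sigma)=124n$, Step 1 follows.

*Step 2: auxiliary variables.* Apply Lemma 3 to the tests $(z,u)$ and $(z',d_j)$, obtaining $W_j$. Then

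$$H(W_j)\ge(\zeta+n^2)+(\zeta+n)-L=\zeta.$$

The variable $W_j$ is a function of $(z,u)$ and of $(z,x,u_j)$. By (1), it is a function of $(z,u_j)$. The check $(z,u_j,d_j)$ makes it independent of $d_j$. Thus $H(W_j,d_j)\ge H(z',d_j)$, so $z'$ is a function of $(W_j,d_j)$.

Put $W=(W_j)_{j\in J}$. It is a function of $\sigma$, and $H_{\mathcal A}(\sigma|W)\ge H_{\mathcal P}(\sigma|W)$. Step 1 therefore implies

$$H_{\mathcal A}(W)-H_{\mathcal P}(W)\le55. \tag{5}$$

*Step 3: an upper bound.* For $\alpha\in\mathcal P$, the test $Q_\alpha$ contains $z$ and, for each $j$, either $u_j$ or $d_j$. So $W$ is a function of $(Q_\alpha,z')$, and $H_\alpha(W)\le H(B|Q_\alpha)$.

This is at most 12 for type 1. It is at most 11 for type 2, because $y_j$ is a function of $(B,x_{\partial j})$ and $H(y_j|x_{\partial j})=1$. For the test $(z,u)$ we have $H_\alpha(W)=0$. Hence

$$H_{\mathcal P}(W)\le12\cdot12+11n. \tag{6}$$

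*Step 4: a lower bound.* Let $\alpha_j$ be the type 3 test for $j$. It determines $d_j$ and every $W_i$ with $i\ne j$. By the chain rule and (3),

$$H_{\mathcal A}(W)\ge\sum_jH_{\alpha_j}(W_j)\ge\sum_jH_{\alpha_j}(z')=\sum_jH(z'|z,m_{\{j\}},x_{\partial j}).$$

The list $(z,x,m_{\{j\}})$ has size $L$ and determines $\sigma$, so $m_{\{j\}}$ is independent of $(z,x)$. By (M1), $x_{\partial j}$ is independent of $(z,B)$. Each summand therefore equals $H(z'|z)$.

Together with (5) and (6), this gives $nH(z'|z)\le11n+199=12n-21$. ∎

Let $\theta$ be the supremum of the leak over all models and all $\zeta$. It is an absolute constant, and $0\le\theta<12-1/11$.

**Lemma 5.** *Some model with $\zeta=12$ has leak $\theta$.*

*Proof.* Take any model, with leak $\tau$. Apply Lemma 3 to the tests $(z)$ and $(z')$. The resulting $W$ has entropy $\zeta-\tau$. Every test contains $z$ or $z'$, so $H_\alpha(W)=0$ for all $\alpha$. By subadditivity, $W$ is a function of $X_0$.

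Condition on $W$. The entropies of $X_0,z,z'$, and every quantity in (M1), decrease by $\zeta-\tau$. Independence of the messages, functional dependences, (M2) and the leak are preserved. We obtain a model with parameter $\tau$.

Now append one independent variable of entropy $12-\tau$ to each of $X_0,z,z'$. This gives a model with parameter 12 and leak $\tau$. The models with parameter 12 form a compact set, so the supremum is attained. ∎

### B. The network

Take a Z network with a tuple normalized so that $\lambda_b=1/11$, and assume $\lambda_z>0$. The network $\mathcal G^\star$ contains the gadget with $\zeta=12+\lambda_z$. Both $z=(z_1,z_2)$ and $z'=(z_1',z_2')$ are split into parts of sizes 12 and $\lambda_z$. The computation of $z'$ is organized as follows.

- $z_1'$ is computed from $(z_1,B)$.
- $b_1$ and $b_2$, of sizes $12-\theta-\lambda_b$ and $\lambda_b$, are computed from $B$.
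- $z_2$ and $b_2$ feed the two origins of the Z network. Its first sink emits $z_2'$, and its second emits $b_2'$ of size $\lambda_b$.

The source also emits a variable $E_\beta$ of size $R_\beta$ for each $\beta\in\mathcal U$. A *filler* is a further variable emitted by the source. Unless stated otherwise, its size is chosen to make its sink tight.

| Sinks | Number | Want | Receive |
|---|---|---|---|
| $t_0$ | 1 | $X_{-0}$ | $E_{\mathcal U}$ and a filler |
| $t_\alpha$, one per test | 675 | $X_{-\alpha}$ | $E_{\mathcal U\setminus\{\alpha\}}$, $Q_\alpha$ and a filler |
| one per check $Q$ | 441 | all | $E_{\mathcal U}$, $Q$ and a filler |
| one per $\alpha\in\mathcal U$ | 442 | all | the inputs of $t_\alpha$, and $\sigma$ |
| $t^\star$ | 1 | all | $E_{\mathcal U},z,z_1',b_1,b_2'$ and a filler of size $L-\zeta-12$ |

The total rate is $L+\sum_{\beta\in\mathcal U}R_\beta$. Give each full sink its own session of rate zero to decline. The requirement is then $M_{1560}$.

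**Theorem 5.** *If this tuple is achievable on $\mathcal G^\star$, then the tuple of the Z network has an almost entropic solution.*

*Proof.* Take an almost entropic solution. The sinks $t_0$ and $t_\alpha$ are tight, and $E_\beta$ enters all of them except $t_\beta$. By (1), $E_\beta$ is a function of $X_\beta$. It has full entropy, so the two are equivalent.

Tightness now gives $H_\alpha(Q_\alpha)=0$ and (M1). For $\alpha\in\mathcal U$, note that additional conditioning on $X_\alpha$ does not affect functions of $X_{-\alpha}$. The equality $H_\alpha(\sigma)=R_\alpha$ follows from (M1) when $\alpha\in\mathcal P$, and from the fourth row of sinks when $\alpha\in\mathcal U$. We therefore have a model, and $H(z'|z)\le\theta$.

Decoding at $t^\star$ requires $H(z,z_1',b_1,b_2')\ge\zeta+12$. Hence

$$12\le H(z_1'|z)+H(b_2'|z,z_1')+H(b_1)\le\theta+\lambda_b+\|b_1\|. \tag{7}$$

The right side equals 12. So $H(z_1'|z)=\theta$ and $H(b_2'|z,z_1')=\lambda_b$. Since $b_2'$ is a function of $(z_2,b_2)$, the variable $b_2$ has full entropy, is independent of $(z,z_1')$, and is a function of $(z_2,b_2')$.

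The variable $z_1'$ accounts for the entire leak, so $z_2'$ is a function of $(z,z_1')$. It is also a function of $(z_2,b_2)$. By (1), it is a function of $z_2$. The test $(z')$ gives it full entropy, so it determines $z_2$. The variables inside the Z network thus form a solution with messages $z_2$ and $b_2$. ∎

**Theorem 6 (Converse).** *If the tuple of the Z network is achievable, then so is the tuple of $\mathcal G^\star$.*

*Proof.* First replace the Z network by direct links, identifying $z_2'$ with $z_2$ and $b_2'$ with $b_2$. Treat $(b_1,b_2)$ as one variable $b$.

Take the model of Lemma 5 and rename its $z,z'$ as $z_1,z_1'$. Append an independent variable $z_2$ of entropy $\lambda_z$ to $X_0,z_1,z_1'$. Put $E_\beta=X_\beta$. Since $H(B|z_1,z_1')=12-\theta$, hashing provides a function $b$ of $B$, of this entropy, such that $(z_1,z_1',b)$ determines $B$.

Choose each filler by hashing the wanted messages given the sink's other inputs. By (M1) and (M2), the fillers have the prescribed sizes, and the fourth row of sinks also decodes. This is an almost entropic solution. By F1 there are codes with vanishing error. In these codes, split the symbol $b$ into two parts of the required sizes.

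Now carry $z_2$ and $b_2$ by a code for the Z network, using a block length larger by a factor $1+o(1)$ if necessary. Add a shift to each input, modulo its alphabet size, and remove it at the output. For independent uniform shifts, the inputs are independent and uniform. Some fixed pair of shifts therefore adds at most the error probability of that code. ∎

**Theorem 7.** *$M_{1560}$ is universal.*

*Proof.* For $h\ne0$, normalize the tuple $\mathsf T^Z(h)$ of Proposition 1 and build $\mathcal G^\star$. Then multiply the whole tuple by $11\lambda_b(h)$ to undo the normalization. The graph depends only on $N$, and the resulting tuple is linear in $h$. By Proposition 1 and Theorems 5 and 6, it is achievable exactly when $h\in\bar\Gamma^*_N$. The case $h=0$ is trivial. ∎

## VII. Implications and Conclusion

*Proof of Theorem 1.* Requirements containing a Z are universal by Theorem 2. By Lemma 1, the others are multicast, two-level or all-but-one. The first two kinds meet the min-cut bound. Theorems 3 and 4 give the stated tightness for the third kind.

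An all-but-one requirement with at least $k$ selective sinks specializes to $M_k$. To see this, keep one declined session for each of $k$ selective sinks, set all other rates to zero, and supply the other sinks directly. The min-cut bound then fails for $k=3$ by Section V-B. The LP bound fails for $k=4$ by Propositions 2 and 3. Universality holds for $k=1560$ by Theorem 7. ∎

For each fixed $k\ge1560$, there are further consequences for $M_k$.

1. Some capacity regions are not polyhedral. No finite set of linear information inequalities makes the LP bound exact on those networks.

2. Linear codes are insufficient, even with time sharing between characteristics. By Theorem 3, a fixed network has only finitely many distinct linear regions, and their convex hull is polyhedral.

3. Comparing networks is undecidable. Suppose we are given two networks with rational rates, and rational capacities on all edges except one marked edge in each. No algorithm decides whether the two marked edges need the same minimum capacity.

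For the last claim, let $h$ be a nonzero integer polymatroid. The variable $b_1$ goes only to $t^\star$, so it can be carried by a single edge, which we mark. By (7), that edge always needs capacity at least $12-\theta-\lambda_b$. This suffices when the Z network is a pair of direct links. For the Z network of Proposition 1, it suffices exactly when $h\in\bar\Gamma_N^*$. That membership problem, with $N$ part of the input, is undecidable [24].

Two matters remain open. First, we have not determined $\theta$. The map in Theorem 7 may therefore have irrational coefficients, and we do not claim undecidability of achievability for rational tuples of $M_k$. Second, we do not know whether all-but-one requirements with 4 to 1559 selective sinks always have polyhedral capacity regions. If $M_4$ is universal, then every connection requirement either always meets the LP bound or is universal.
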